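# Emergent Chaos in Asynchronous Minimally-Nonlinear Opinion Dynamics near the Consensus Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kumar and Yao showed that a cubic opinion-update rule, M-NOD, can lock two camps into a period-2 oscillation when all agents update simultaneously. We determine what this rule produces near its consensus threshold when a single, uniformly random agent acts at each step. We consider connected networks of $N\ge4$ agents with symmetric stochastic weights and no self-loops, started in an explicit neighborhood of consensus. On all of them the threshold is reactivity $2$. For every such network except the uniform ring, and for reactivity in a small network-dependent interval above $2$, two laws hold almost surely from every non-consensus start. First, the long-run statistics are, to leading order, those of the Gaussian free field conditioned on its energy. Second, exactly $\lfloor (N-2)/6\rfloor$ Lyapunov exponents of the disagreement dynamics are positive, whatever the topology and the weights, and the others are negative. Consensus therefore gives way directly to chaos if and only if $N\ge8$. Near the threshold, anchoring agents cannot restore consensus while anyone remains free, but lowering the reactivity of one agent below $2$ does restore it.

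**Index Terms**—Opinion dynamics, asynchronous updates, Lyapunov exponents, consensus, random reflections.

## I. Introduction

A basic question about social networks is whether lasting disagreement can be generated by the interaction rule alone. Many models of fluctuating opinions build in a source of conflict, such as stubborn agents with different views [2]. Kumar and Yao [1] proposed minimally-nonlinear opinion dynamics (M-NOD) to dispense with such sources. Their agents are identical and move toward their neighbors, but they overshoot. On the complete graph, this produces two camps that exchange positions at every step, which they call dynamic polarization.

One coordinating device remains in that model: a common clock. Collective patterns can depend strongly on simultaneous updating [3]. To learn what emerges from the local rule itself, one must let the agents act independently. This paper solves that problem near the onset of disagreement.

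At reactivity $2$, the linearized update of one agent is a reflection. This is the boundary case of classical over-relaxation [4]. Such reflections are used in Monte Carlo sampling [5], and Steinerberger [6] studied their random products as a linear solver. Chemnitz and Engel [7] characterized the stability of fixed points of the related stochastic gradient iteration. These works do not describe the nonlinear motion that follows a loss of stability.

The closest mathematical work is that of Dolgopyat and Krikorian [8], who expanded the Lyapunov exponents of random perturbations of rotations of a sphere. Related results cover isotropic Brownian flows [9], random Lie group actions [10], and conservative perturbations of isometries [11]. Positive exponents have also been proved for randomly perturbed coupled standard maps [12] and for weakly dissipative equations with white-noise forcing [13].

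The present problem has three further difficulties. The only randomness is the order in which agents act. No invariant sphere is given, and the radial contraction is much stronger than the expansion to be detected. Finally, the expansion competes with a tangential contraction, and bottlenecks in the graph can make the coefficients of both arbitrarily large.

Our main result, Theorem 4, shows that the graph does not affect the outcome of this competition. Take any connected, loopless network with symmetric stochastic weights and $N\ge4$, other than the uniform ring. For non-consensus starts near consensus and reactivity sufficiently close to $2$ from above, there are almost surely exactly $\lfloor(N-2)/6\rfloor$ positive Lyapunov exponents. The key step is an inequality between two asymptotic variances that is uniform over networks (Lemma 6). In the same regime we obtain the leading term of every exponent and the long-run law of the opinions. Section V then compares two forms of local control.

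**Notations:** $\mathbf 1$ is the all-ones vector and $I$ is the identity. A prime on a map denotes its derivative or Jacobian. The orthogonal group is $\mathrm O(n)$. Positive constants $c,c'$ and constants in $O(\cdot)$ may depend on the network, on $a$ and on the test function, but not on $\epsilon$. "Small $\epsilon$" means $0<\epsilon<\epsilon_0$, where $\epsilon_0$ depends on the network.

## II. Problem Setup: Asynchronous M-NOD

Throughout, $N\ge4$ and $W=[w_{ij}]$ is a symmetric, nonnegative, row-stochastic $N\times N$ matrix with zero diagonal and connected graph. Put $C=I-W$. The *uniform ring* is the cycle with all weights $1/2$.

At time $t$ one agent $i=i_t$ applies the rule of [1], while the others keep their opinions:
$$
v_i\ \leftarrow\ v_i-\gamma\,(y_i-a y_i^3),\qquad y_i=(Cv)_i. \tag{1}
$$
Here $a>0$, $\gamma>0$ is the reactivity, and $y_i$ is the *deviation* of agent $i$. Unless stated otherwise, the *schedule* $(i_t)$ is i.i.d. uniform, as it is when agents have independent Poisson clocks of equal rate.

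The dynamics descend to $\mathbb H=\mathbb R^N/\mathbb R\mathbf 1$, which we equip with the inner product $\langle u,v\rangle=u^\top Cv$. The *disagreement energy* is
$$
\mathcal D(v)=|v|^2=\sum_{i<j}w_{ij}(v_i-v_j)^2 .
$$
Let $e_i\in\mathbb H$ be the class of the $i$th coordinate vector. Then $|e_i|=1$, $\langle e_i,e_j\rangle=-w_{ij}$ for $i\ne j$, and $y_i=\langle e_i,v\rangle$. Thus (1) fixes the component of $v$ orthogonal to $e_i$ and replaces $y_i$ by $f(y_i)$, where
$$
f(y)=(1-\gamma)y+\gamma a y^3 .
$$
The energy changes by $f(y_i)^2-y_i^2$.

We write $n=\dim\mathbb H=N-1$, and $m=N$ for the number of updating agents. The two letters are kept separate for use in Section V.

**Definition 1.** Fix the schedule. Let $\varsigma_1(t)\ge\dots\ge\varsigma_n(t)$ be the singular values of the Jacobian of $v_0\mapsto v_t$ on $\mathbb H$. The *Lyapunov exponent* $\lambda_k$ is any limit point of $t^{-1}\log\varsigma_k(t)$. The *time average* $\overline\varphi$ of an observable is any limit point of its Cesàro means along the trajectory. Every assertion below holds for all such limit points. The trajectory is *chaotic* if $\lambda_1>0$.

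Chaos thus means sensitivity to the initial opinions under one and the same schedule.

**Problem Statement:** Find the consensus threshold of (1). Just above it, determine the statistics and the Lyapunov spectrum, and decide whether acting on one agent can restore consensus.

## III. Main Results I: Loss of Consensus and Emergence of Free-Field Statistics

Call a finite sequence of consecutive updates a *run*. For a set $\mathcal S$ of agents, let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\operatorname{span}\{e_i:i\in\mathcal S\}$. The first two lemmas hold for arbitrary schedules. Their proofs, in Appendix A, are inductions in the spirit of the perceptron boundedness theorem [14].

**Lemma 1.** *There is $c_*>0$, depending only on $W$, with the following property. Suppose that in a run the acting agent always has $|y_i|\le\eta$, both before and after its update. If $\mathcal S$ is the set of agents that act, then every state of the run satisfies $|\Pi_{\mathcal S}v|\le c_*\eta$.*

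**Lemma 2.** *Let $\gamma=2+\epsilon$ with $\epsilon$ small. If $a\mathcal D(v_0)\le1/8$, then $a\mathcal D(v_t)\le1/7$ for all $t$ and every schedule.*

For $\gamma=2+\epsilon$ put $p^2=\epsilon/(\gamma a)$, so that $f(\pm p)=\mp p$. When $0<\epsilon\le1$ and $ay^2\le1/7$,
$$
\tfrac57|y|\le|f(y)|\le2|y|,\qquad \tfrac17\le-f'(y)\le2. \tag{2}
$$
Call $v_0$ *admissible* if $0<a\mathcal D(v_0)\le1/8$.

**Theorem 1.** *Let $v_0$ be admissible, and take any schedule in which every agent acts infinitely often. If $0<\gamma\le2$, then $\mathcal D(v_t)\to0$. If $\gamma=2+\epsilon$ with $\epsilon$ small, then $p^2/4\le\mathcal D(v_t)\le1/(7a)$ for all large $t$.*

*Proof:* For $\gamma\le2$ we have $|f(y)|<|y|$ whenever $0<ay^2\le1/8$. The energy is nonincreasing and converges, so the acting deviations tend to $0$. Lemma 1, applied to late runs containing every agent, gives $\mathcal D\to0$.

Now let $\gamma=2+\epsilon$. The upper bound is Lemma 2. An update cannot lower $\mathcal D$ when $\mathcal D\le p^2$, and by (2) it always retains at least $25/49$ of $\mathcal D$. Hence the inequality $\mathcal D\ge p^2/4$ persists once it holds. If it never held, each update would add at least $\epsilon y_i^2$ to a bounded energy. The acting deviations would tend to $0$, and Lemma 1 would contradict $\mathcal D(v_t)\ge\mathcal D(v_0)>0$. ∎

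From now on $\gamma=2+\epsilon$ with $\epsilon$ small. Rescale by
$$
v=\sqrt\kappa\,p\,x,\qquad\kappa=\frac{n+2}3,\qquad r=|x|,\qquad s_i=\langle e_i,x\rangle .
$$
Let $R_ix=x-2s_ie_i$ be the reflection along $e_i$. The update becomes exactly
$$
F_i=R_i\circ(\mathrm{id}+\epsilon X_i),\qquad X_i=(s_i-\kappa s_i^3)e_i=\nabla\Phi_i,\qquad \Phi_i=\frac{s_i^2}2-\frac{\kappa s_i^4}4. \tag{3}
$$
Lemma 3 shows that the reflections generate essentially all rotations.

**Lemma 3.** *Unless $W$ is the uniform ring, $R_1,\dots,R_m$ generate a dense subgroup of $\mathrm O(n)$.*

*Proof:* An $R_i$-invariant subspace either contains $e_i$ or is orthogonal to it. By connectivity, the group is irreducible. Eaton and Perlman [15] proved that an infinite irreducible group generated by orthogonal reflections is dense in $\mathrm O(n)$.

Suppose the group is finite. Any two of its reflections lie in a parabolic subgroup of rank two. In an irreducible finite reflection group of rank at least $3$, such a subgroup is dihedral of order at most $10$ [16, §1.12 and Ch. 2]. Therefore
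$$
w_{ij}\in\left\{0,\ \tfrac12,\ \tfrac{\sqrt2}2,\ \tfrac{\sqrt5\pm1}4\right\}. \tag{4}
$$
Rows sum to $1$, and $1,\sqrt2,\sqrt5$ are rationally independent. So each row has exactly two nonzero entries, both equal to $1/2$, and $W$ is the uniform ring. ∎

Exclude the uniform ring until Section V. The group $\mathrm O(n)$ acts on functions by composition, and on vector fields and differential operators by conjugation. Let $\mathrm{Av}$ denote the Haar average of this action, and let $P_0$ be the average of the actions of $R_1,\dots,R_m$.

In a finite-dimensional orthogonal representation, $P_0$ is self-adjoint, and a vector fixed by $P_0$ is fixed by each $R_i$. Lemma 3 therefore gives:
$$
1-P_0\ \text{ is positive definite on }\ker\mathrm{Av}. \tag{5}
$$

On the unit sphere $\mathbb S\subset\mathbb H$, the means of $s_i^2$ and $s_i^4$ are $1/n$ and $3/(n(n+2))$. Hence
$$
B:=\mathrm{Av}\,X_i=\frac{1-r^2}{n}\,x .
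$$
Put $\Phi=\frac1m\sum_i\Phi_i$. By (5), there is a polynomial $\Psi$ of degree at most $4$ with
$$
(1-P_0)\Psi=\Phi-\mathrm{Av}\,\Phi,\qquad\mathrm{Av}\,\Psi=0 .
$$
Let $V=\nabla\Psi$, $V^i=\nabla(\Psi\circ R_i)$ and $Y_i=X_i'X_i$. Viewing vector fields as derivations, define
$$
\mathcal A=\frac1{2m}\sum_i\mathrm{Av}\big[X_i^2+(V-V^i)^2-Y_i\big]. \tag{6}
$$

We track tangent volumes together with positions. Fix $1\le k\le n-1$, and attach to $x\ne0$ a nonzero $k$-vector $\xi=\xi_1\wedge\dots\wedge\xi_k$. Let $E$ be the orthogonal projector onto its plane, and set
$$
\ell=\log|\xi|,\qquad\tau=|Ex|^2/r^2\in[0,1].
$$
Maps act on $\xi$ through their Jacobians. A vector field $U$ acts through its flow, so that
$$
U\ell=\operatorname{tr}(EU'),\qquad UE=(I-E)U'E+EU'^{\top}(I-E). \tag{7}
$$
Let $P\varphi=\frac1m\sum_i\varphi\circ F_i$ and $J=(P-1)\ell$. The function $J$ depends only on $(x,E)$.

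Let $\mathcal T$ be the set of states reachable from $\{p^2/4\le\mathcal D\le1/(8a)\}$. It is forward invariant, and admissible trajectories enter it almost surely. On $\mathcal T$ we have $r\ge r_0:=1/(2\sqrt\kappa)$ and $r=O(\epsilon^{-1/2})$.

For bounded functions of $(x,E)$ with $x\in\mathcal T$, write $\varphi\preceq\tilde\varphi$ if
$$
\varphi\le\tilde\varphi+(P-1)\psi
$$
for some bounded $\psi$, which may depend on $\epsilon$. Write $\varphi\simeq\tilde\varphi+O(\delta)$ if $\pm(\varphi-\tilde\varphi)\preceq c\delta$ for both signs. If $\varphi\preceq b$ for a constant $b$, then $\overline\varphi\le b$ almost surely. This follows from the strong law for martingales with bounded increments.

Lemma 4 is an application of the perturbed test function method [17].

**Lemma 4.** *There is $r_1\ge2$, independent of $\epsilon$, such that the shell $\Sigma=\{r_0\le r\le r_1\}$ has the following properties.*

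*(a) $1-\mathbf 1_\Sigma\preceq O(\epsilon^j)$ for every $j$.*

*(b) Let $\varphi=\alpha\ell+\varphi_0(r,\tau)$, where $\alpha\in\{0,1\}$ and $\varphi_0$ is smooth. Then*
$$
\alpha J\simeq\mathbf 1_\Sigma\,(\epsilon B+\epsilon^2\mathcal A+\epsilon^3\mathcal R)\varphi+O(\epsilon^4), \tag{8}
$$
*where $\mathcal R$ is a smooth differential operator of order at most $3$, independent of $\epsilon$.*

*Proof:* (a) Update $i$ changes $r^2$ by
$$
\epsilon s_i^2(1-\kappa s_i^2)(2+\epsilon-\epsilon\kappa s_i^2).
$$
On $\mathcal T$ the last factor lies in $[1,3]$, so the change is at most $\epsilon$. Choose $\theta,M>0$ such that
$$
q:=(1-1/m)e^\theta+e^{-\theta M}/m<1 .
$$
Since the $e_i$ span $\mathbb H$, we have $\max_i|s_i|\ge cr$. So there is $r_*\ge1$ such that some update lowers $r^2$ by at least $M\epsilon$ whenever $r\ge r_*$.

The function $\psi=\exp(\theta(r^2-r_*^2)/\epsilon)$ then satisfies $P\psi\le q\psi+e^\theta$ on $\mathcal T$. Hence $\psi\preceq e^\theta/(1-q)$. With $r_1=r_*+1$ we have $1-\mathbf 1_\Sigma\le e^{-\theta/\epsilon}\psi$, which proves (a).

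(b) The family $\mathrm{id}+\epsilon X_i$ is the flow of the time-dependent field $X_i-\epsilon Y_i+O(\epsilon^2)$. Composition with it therefore expands as
$$
1+\epsilon X_i+\tfrac{\epsilon^2}2(X_i^2-Y_i)+\cdots .
$$
Also $\varphi\circ R_i=\varphi$ and $(V\varphi)\circ R_i=V^i\varphi$. By the choice of $\Psi$, on $\Sigma$ we obtain
$$
(P-1)(\varphi+\epsilon V\varphi)=\epsilon B\varphi+\epsilon^2h+O(\epsilon^3),\qquad h=\frac1m\sum_i\Big[\tfrac12(X_i^2-Y_i)+X_iV^i\Big]\varphi .
$$
Conjugation by $R_i$ fixes $X_i$ and exchanges $V$ with $V^i$. Moreover $\mathrm{Av}(BV)=B\,\mathrm{Av}V=0$. Thus
$$
\sum_i\mathrm{Av}(X_iV^i)=\sum_i\mathrm{Av}\big((X_i-B)V\big)=\sum_i\mathrm{Av}\big((V-V^i)V\big)=\tfrac12\sum_i\mathrm{Av}\big((V-V^i)^2\big),
$$
so $\mathrm{Av}\,h=\mathcal A\varphi$.

The functions $U\varphi$ and $U_1U_2\varphi$, for polynomial fields of degree at most $5$, span a finite-dimensional representation containing $h$. They depend only on $(x,E)$. By (5), this space contains $\psi_2$ with $(1-P_0)\psi_2=h-\mathrm{Av}\,h$. Taylor expansion on the compact shell gives
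$$
(P-1)(\varphi+\epsilon V\varphi+\epsilon^2\psi_2)=(\epsilon B+\epsilon^2\mathcal A+\epsilon^3\mathcal R)\varphi+O(\epsilon^4).
$$
Multiply $\varphi_0$, $V\varphi$ and $\psi_2$ by a smooth cutoff in $r$ that equals $1$ for $r\le r_1+1$ and vanishes for large $r$. The left side is unchanged on $\Sigma$. By (2) it is now bounded on $\mathcal T$, uniformly in $\epsilon$, so part (a) disposes of its values outside $\Sigma$. It equals $\alpha J$ plus $(P-1)$ of a bounded function, which proves (8). ∎

Theorem 2 identifies the long-run law of the opinions. Let $\Omega_{ij}$ be the effective resistance between $i$ and $j$ when the weights are read as conductances.

**Theorem 2.** *Let $W$ differ from the uniform ring, let $\epsilon$ be small, and let $v_0$ be admissible. For every polynomial $\varphi$ on $\mathbb H$, almost surely*
$$
\overline{\varphi(x)}=\int_{\mathbb S}\varphi+O(\epsilon),
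$$
*where the integral is with respect to the uniform probability measure. In particular,*
$$
\overline{(v_i-v_j)^2}=\frac{N+1}{N-1}\,\frac{\epsilon}{6a}\,\Omega_{ij}+O(\epsilon^2).
$$

*Proof:* On $\mathcal T$, polynomials are bounded by powers of $1/\epsilon$. By Lemma 4(a), their values outside $\Sigma$ are negligible.

By (5), $\varphi-\mathrm{Av}\,\varphi=(1-P_0)\psi$ for some polynomial $\psi$. On $\Sigma$ this equals $(1-P)\psi+O(\epsilon)$.

Next, $\mathrm{Av}\,\varphi-\int_{\mathbb S}\varphi$ is a polynomial in $r^2$ that vanishes at $r=1$. Since $Br=r(1-r^2)/n$, it equals $B\varphi_0$ for a smooth function $\varphi_0(r)$. Lemma 4(b) gives $\mathbf 1_\Sigma B\varphi_0\simeq O(\epsilon)$. Hence
$$
\varphi\simeq\int_{\mathbb S}\varphi+O(\epsilon). \tag{9}
$$
Finally, the functional $v\mapsto v_i-v_j$ has squared norm $\Omega_{ij}$ on $\mathbb H$, so its mean square on $\mathbb S$ is $\Omega_{ij}/n$. Multiplying by $\kappa p^2$ gives the last formula. ∎

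The Gaussian free field is the law on $\mathbb H$ with density proportional to $e^{-\mathcal D/2}$. Conditioned on its energy, it is uniform on a sphere. By the method of moments, as $\epsilon\to0$ the long-run law of each rescaled deviation $s_i$ tends to the density proportional to $(1-s^2)^{(N-4)/2}$ on $[-1,1]$. The two-valued pattern of [1] is lost.

**Remark 1.** The uniform ring must be excluded. For even $N$, its profiles with all increments $v_{i+1}-v_i=\pm p$ form a finite invariant set in $\mathbb H$. Their energy is $Np^2/2$, whereas Theorem 2 would give $(N+1)p^2/3$ to leading order.

## IV. Main Results II: Lyapunov Spectrum and Emergence of Chaos

Radial contraction has order $\epsilon$, while the tangential exponents have order $\epsilon^2$. Even rare alignments of a tangent plane with the radial direction could therefore change the answer. Lemma 5 shows that they are rare enough, for every initial plane.

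**Lemma 5.** *We have $\mathbf 1_\Sigma\tau^6\preceq O(\epsilon^2)$. Moreover, every smooth $\mathrm O(n)$-invariant function $h(x,E)$ satisfies*
$$
\mathbf 1_\Sigma h\simeq h|_{r=1,\tau=0}+O(\epsilon^{1/2}).
$$

*Proof:* Formula (7) gives $B\tau=-\frac4nr^2\tau(1-\tau)$.

Where $\tau=1$, the differential of $\tau$ vanishes. Differentiating $(I-E)x$ by (7) shows that, at such points,
$$
U^2\tau=-2r^{-2}\,\big|(I-E)(U-U'x)\big|^2\le0
$$
for every field $U$. For a rotated copy of $X_i$ with unit direction $e$, we have $U-U'x=2\kappa\langle e,x\rangle^3e$. Since $E\ne I$, the average of $U^2\tau$ over $e$ is strictly negative. By (6) and compactness, there is $\delta>0$ such that $\mathcal A(\tau^6)\le-c$ on $\Sigma\cap\{\tau\ge1-\delta\}$.

Let $G=(\epsilon B+\epsilon^2\mathcal A+\epsilon^3\mathcal R)(\tau^6)$ on $\Sigma$. Where $\tau\ge1-\delta$, we have $G\le-c\epsilon^2$. Elsewhere,
$$
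G\le-c\epsilon\tau^6+c'(\epsilon^2\tau^4+\epsilon^3\tau^3).
$$
If $\tau^2\ge M\epsilon$ for a large constant $M$, half of the first term absorbs the others. Otherwise those terms are $O(\epsilon^4)$. So $G\le-c\epsilon^2\tau^6+O(\epsilon^4)$ throughout $\Sigma$, and (8) proves the first claim.

Next, (8) with $\varphi=\tau$ gives $\mathbf 1_\Sigma\tau(1-\tau)\preceq O(\epsilon)$. Since $\tau\le2\tau(1-\tau)+64\tau^6$, it follows that $\mathbf 1_\Sigma\tau\preceq O(\epsilon)$. By (9), also $(r^2-1)^2\preceq O(\epsilon)$.

The set $\{r=1,\tau=0\}$ is a single $\mathrm O(n)$-orbit, so $h$ is constant on it. On $\Sigma$, the distance $\rho$ to this orbit satisfies $\rho^2\le c((r^2-1)^2+\tau)$. The second claim follows because $h$ is Lipschitz there and $\rho\le\epsilon^{1/2}+\epsilon^{-1/2}\rho^2$. ∎

The network enters the spectrum through two numbers. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ on $\mathbb S$. The monic zonal harmonics of degrees $2$ and $4$ are
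$$
G_2(s)=s^2-\frac1n,\qquad G_4(s)=s^4-\frac{6s^2}{n+4}+\frac3{(n+2)(n+4)}.
$$
Their squared $L^2(\mathbb S)$ norms are
$$
\|G_2\|^2=\frac{2(n-1)}{n^2(n+2)},\qquad\|G_4\|^2=\frac{24(n^2-1)}{n(n+2)^2(n+4)^2(n+6)} .
$$
For $j=2,4$, put $Z_{j,i}=G_j(s_i)/\|G_j\|$ and $Z_j=\frac1m\sum_iZ_{j,i}$. Define the asymptotic variances
$$
S_j=1+2\big\langle Z_j,(1-P_0)^{-1}Z_j\big\rangle_{L^2(\mathbb S)}\ \ge1, \tag{10}
$$
and set
$$
\Gamma=\frac{2(n+2)\,S_4}{3n(n+4)^2(n+6)},\qquad\vartheta=\frac{12(n+6)}{(n+2)^2}\,\frac{S_2}{S_4}.
$$

**Theorem 3.** *Let $W$ differ from the uniform ring, let $\epsilon$ be small, and let $v_0$ be admissible. Almost surely, $\lambda_n=-2\epsilon/n+O(\epsilon^2)$, and for $1\le k\le n-1$,*
$$
\lambda_k=\Gamma\big[(n-1)(n+4)-k(6n+18+\vartheta)\big]\epsilon^2+O(\epsilon^{5/2}). \tag{11}
$$

*Proof:* (a) *Reduction to the sphere.* Choose a smooth $\chi$ on $[0,1]$ that equals $\frac12\log(1-\tau)$ for $\tau\le1/2$. Put
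$$
\varphi=\ell+\chi(\tau)-k\log r .
$$
For $\tau<1/2$, this is the logarithmic volume of the image of $\xi$ under the derivative of $\pi(x)=x/|x|$. Radial fields annihilate it there. This applies to $B$ and to $\mathrm{Av}\,Y_i$, and in particular $|B\varphi|\le c\tau^6$ on $\Sigma$. Lemmas 4 and 5 give
$$
J\simeq\epsilon^2L_k+O(\epsilon^{5/2}),\qquad L_k=\frac1{2m}\sum_i\mathrm{Av}\big[X_i^2+(V-V^i)^2\big]\varphi\,\Big|_{r=1,\tau=0}. \tag{12}
$$

(b) *Gradient fields.* This step rederives, for gradient fields, the spherical formula found in [8], [9]. Let $U=\nabla\Theta$ for a polynomial $\Theta$, and put $d=n-1$. Write $\tilde U$, $H$ and $\Delta\Theta$ for the gradient, Hessian and Laplacian of $\Theta|_{\mathbb S}$.

The flow of $U$, restricted to $\mathbb S$ and followed by $\pi$, is the flow of a field $\tilde U+t\tilde Y+O(t^2)$ on $\mathbb S$. Hence, for a tangent plane $E$,
$$
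U^2\varphi=\operatorname{tr}(E\nabla\tilde Y)+\operatorname{tr}(E\nabla_{\tilde U}H)+2\operatorname{tr}\big(EH(I-E)H\big).
$$
We average over $E$ and then over $x\in\mathbb S$. The first term gives $\frac kd\int\operatorname{div}\tilde Y=0$. The second gives $-\frac kd\int(\Delta\Theta)^2$. The third gives
$$
\frac{2k(d-k)}{(d-1)(d+2)}\int\Big(\operatorname{tr}H^2-\frac{(\Delta\Theta)^2}d\Big).
$$
Here we used that, for a uniform orthonormal pair $u,w$ in $\mathbb R^d$, the mean of $\langle u,Hw\rangle^2$ is $(\operatorname{tr}H^2-(\operatorname{tr}H)^2/d)/((d-1)(d+2))$.

Bochner's identity reads $\int\operatorname{tr}H^2=\int(\Delta\Theta)^2-(d-1)\int|\tilde U|^2$. Let $\Theta^{(j)}$ be the $\mathcal H_j$ component of $\Theta|_{\mathbb S}$, and let $\nu_j=j(j+d-1)$. Then
$$
\tfrac12\mathrm{Av}[U^2]\varphi\,\Big|_{r=1,\tau=0}=\sum_j\frac{k\nu_j}d\Big(\frac{(d-k)(\nu_j-d)}{d+2}-\frac{\nu_j}2\Big)\|\Theta^{(j)}\|^2. \tag{13}
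$$

(c) *The coefficients.* On $\mathbb S$,
$$
\Phi_i=\frac{G_2(s_i)}{n+4}-\frac{n+2}{12}\,G_4(s_i)+\text{constant}.
$$
For any $\psi\in\mathcal H_j$ we have $\frac1m\sum_i\|\psi-\psi\circ R_i\|^2=2\langle\psi,(1-P_0)\psi\rangle$. Apply this to $\Psi^{(j)}$. It follows that $L_k$ is the right side of (13), summed over $j=2,4$, with $\|\Theta^{(j)}\|^2$ replaced by
$$
\sigma_2^2=\frac{2(n-1)S_2}{n^2(n+2)(n+4)^2},\qquad\sigma_4^2=\frac{(n^2-1)S_4}{6n(n+4)^2(n+6)} .
$$
With $L_0=0$, we get
$$
L_k-L_{k-1}=\frac{4(n+2)}{n^2-1}\big[(n-1)(n+4)-6k(n+3)\big]\sigma_4^2-\frac{4kn}{n-1}\,\sigma_2^2 .
$$
This is the coefficient of $\epsilon^2$ in (11).

(d) *Singular values.* The increments of $\ell$ are bounded and have conditional mean $J$. By (12), for each initial $\xi$, almost surely every limit point of $\ell_t/t$ is $\epsilon^2L_k+O(\epsilon^{5/2})$.

Up to a constant factor, $\varsigma_1\cdots\varsigma_k$ is the largest norm among the images of the finitely many coordinate $k$-vectors of an orthonormal basis. It therefore obeys the same growth estimate. Subtracting the estimates for $k$ and $k-1$ proves (11).

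Finally, $\log|\det F_i'|=\epsilon(1-3\kappa s_i^2)+O(\epsilon^2)$ on $\Sigma$, and this function is uniformly bounded on $\mathcal T$. By (9), Lemma 4(a) and the martingale strong law, the log-determinant grows at rate $-2\epsilon/n+O(\epsilon^2)$. This gives $\lambda_n$. ∎

The signs in (11) depend on the network only through $\vartheta$. Lemma 6 bounds it uniformly, by comparing both variances with the trace of the inverse Laplacian.

**Lemma 6.** *If $n\ge7$ and $W$ is not the uniform ring, then $0<\vartheta<5$.*

*Proof:* Let $\mu_1,\dots,\mu_n\in(0,2]$ be the nonzero eigenvalues of $C$, and put $K=\sum_k1/\mu_k$. The quantities (10) use normalized vectors, so they do not change if the inner product on $\mathcal H_j$ is rescaled. We may thus identify $\mathcal H_j$ with the traceless symmetric $j$-tensors on $\mathbb H$, under the Frobenius inner product.

(a) *An exact formula for $S_2$.* Let $\mathsf C=\sum_ie_i\otimes e_i$. This is the operator induced by $C$ on $\mathbb H$, and $\langle e_i,\mathsf C^{-1}e_i\rangle=1-1/N=n/m$. Expanding $R_i\mathsf C^{-1}R_i$ gives
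$$
(1-P_0)\,\mathsf C^{-1}=-\frac{4n}m\Big(\frac{\mathsf C}m-\frac In\Big).
$$
Since $Z_2=\sqrt{n/(n-1)}\,(\mathsf C/m-I/n)$, we obtain
$$
S_2=1+\frac{mK-n^2}{2n(n-1)}. \tag{14}
$$

(b) *Weighted energies.* For $u\in\mathbb R^N$, define a symmetric operator $Q(u)$ on $\mathbb H$ by
$$
\langle v,Q(u)v\rangle=\sum_{i<j}w_{ij}\,\frac{u_i+u_j}2\,(v_i-v_j)^2 .
$$
Then $Q(u)e_i=\frac12(u_i+(Wu)_i)\,e_i+b_i(u)$, where $b_i(u)\perp e_i$ is linear in $u$ and
$$
\langle b_i(u),v\rangle=\tfrac12\sum_jw_{ij}\big(u_j-(Wu)_i\big)(v_i-v_j).
$$
By Cauchy–Schwarz and $\sum_jw_{ij}(v_i-v_j)^2\le|v|^2$,
$$
\sum_i|b_i(u)|^2\le\tfrac14\sum_{i,j}w_{ij}\big(u_j-(Wu)_i\big)^2=\tfrac14\,u^\top(I-W^2)u. \tag{15}
$$
Let $u^1,\dots,u^n\perp\mathbf 1$ be Euclidean-orthonormal eigenvectors of $C$, and put $\beta_k=1-\mu_k/2\ge0$. Let $Q_k$ be the traceless part of $Q(u^k)$. Then $\langle e_i,Q_ke_i\rangle$ equals $\beta_ku^k_i$ plus a constant independent of $i$. Therefore
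$$
\sum_i\langle e_i,Q_ke_i\rangle^2\ge\beta_k^2,\qquad\sum_i|b_i(u^k)|^2\le\tfrac12\mu_k\beta_k. \tag{16}
$$

(c) *A variational bound for $S_4$.* For every $h\in\mathcal H_4$, (5) and (10) imply
$$
\frac m2(S_4-1)\ge2\sum_i\langle Z_{4,i},h\rangle-\sum_i\langle h,(1-R_i)h\rangle. \tag{17}
$$
Let $\Pi$ project $\mathbb H^{\otimes4}$ orthogonally onto $\mathcal H_4$. We take
$$
h=\Pi\sum_kt_k\,Q_k\otimes Q_k,\qquad t_k\ge0 .
$$

We first bound the linear term of (17). We have $Z_{4,i}=\zeta^{-1/2}\,\Pi e_i^{\otimes4}$, where
$$
\zeta=G_4(1)=\frac{n^2-1}{(n+2)(n+4)} .
$$
With $\Delta$ now the Laplacian of $\mathbb H$, the harmonic part of a quartic form $q$ is
$$
q-\frac{r^2\Delta q}{2(n+4)}+\frac{r^4\Delta^2q}{8(n+2)(n+4)} .
$$
Apply this to $q=\langle x,Qx\rangle^2$ with $Q$ traceless. For a unit vector $e$, it gives
$$
\langle\Pi e^{\otimes4},Q\otimes Q\rangle=\langle e,Qe\rangle^2-\frac{4|Qe|^2}{n+4}+\frac{2\|Q\|^2}{(n+2)(n+4)} .
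$$
Use $|Q_ke_i|^2=\langle e_i,Q_ke_i\rangle^2+|b_i(u^k)|^2$, the bounds (16), and $m=n+1$. The result is
$$
\sum_i\langle Z_{4,i},h\rangle\ge\sum_k\frac{t_k}{\sqrt\zeta}\Big[\beta_k\Big(\frac n{n+4}-\frac{\mu_k}2\Big)+\frac{2\zeta}{n-1}\|Q_k\|^2\Big]. \tag{18}
$$

For the quadratic term, fix $i$ and split $Q_k=Q_k^++Q_k^-$ into its even and odd parts under $R_i$. The odd part is $Q_k^-=e_i\otimes b_i(u^k)+b_i(u^k)\otimes e_i$. The odd part of $Q_k\otimes Q_k$ is $Q_k^+\otimes Q_k^-+Q_k^-\otimes Q_k^+$, and these two types of tensor lie in orthogonal subspaces. Since $\Pi$ commutes with $R_i$,
$$
\langle h,(1-R_i)h\rangle\le4\Big\|\sum_kt_kQ_k^+\otimes Q_k^-\Big\|^2\le8\Big\|\sum_kt_kQ_k\otimes b_i(u^k)\Big\|^2 .
$$
Fix an orthonormal basis of $\mathbb H$. For each matrix position $(j,l)$, apply (15) to $u=\sum_kt_k(Q_k)_{jl}\,u^k$, and then sum over $(j,l)$. This gives
$$
\sum_i\langle h,(1-R_i)h\rangle\le4\sum_kt_k^2\,\mu_k\beta_k\|Q_k\|^2. \tag{19}
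$$

If $\beta_k>0$, choose $t_k=\sqrt\zeta/((n-1)\mu_k\beta_k)$. When (18) and (19) are inserted in (17), the terms containing $\|Q_k\|^2$ cancel. Index $k$ then contributes
$$
\frac2{n-1}\Big(\frac n{(n+4)\mu_k}-\frac12\Big).
$$
If $\beta_k=0$, choose $t_k=0$. The contribution is then $0$, which exceeds the displayed expression. Summing over $k$ gives
$$
S_4\ge1-\frac{2n}{n^2-1}+\frac{4nK}{(n^2-1)(n+4)}. \tag{20}
$$

(d) *Comparison.* The right sides of (14) and (20) are affine in $K$ with positive coefficients. The ratio of their constant terms is at most $1$. The ratio of their slopes is $(n+1)^2(n+4)/(8n^2)\ge1$, which therefore bounds $S_2/S_4$. For $n\ge7$,
$$
\vartheta<\frac{3(n+4)(n+6)}{2n^2}\le\frac{429}{98}<5 .\qquad∎
$$

We can now count the unstable directions.

**Theorem 4.** *Let $N\ge4$. Let $W$ be any symmetric stochastic matrix with zero diagonal and connected graph, other than the uniform ring. There is $\epsilon_0(W)>0$ such that the following holds whenever $2<\gamma<2+\epsilon_0(W)$ and $0<a\mathcal D(v_0)\le1/8$. Almost surely, exactly*
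$$
\left\lfloor\frac{N-2}6\right\rfloor
$$
*of the $N-1$ Lyapunov exponents of (1) on $\mathbb H$ are positive, and all the others are negative. In particular, the trajectory is chaotic if and only if $N\ge8$.*

*Proof:* If $6k\ge n$, then
$$
k(6n+18+\vartheta)>n(n+3)>(n-1)(n+4).
$$
If $6k\le n-1$, then $n\ge7$, and Lemma 6 gives
$$
k(6n+18+\vartheta)<\tfrac{n-1}6\,(6n+24)=(n-1)(n+4).
$$
So the bracket in (11) never vanishes, and it is positive exactly when $k\le(N-2)/6$. For small $\epsilon$ it determines the sign of $\lambda_k$. Also $\lambda_n<0$. ∎

The instability persists for finite differences between opinion profiles.

**Corollary 1.** *In the setting of Theorem 4, let $N\ge8$. There is $\delta>0$, depending on $W,a,\gamma$, with the following property. If two admissible profiles $v_0,\tilde v_0$ differ by a nonconstant vector and evolve under the same schedule, then almost surely $\limsup_t\mathcal D(v_t-\tilde v_t)\ge\delta$.*

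*Proof:* See Appendix B. ∎

## V. Consensus Control of Asynchronous M-NOD

We compare two interventions: fixing the opinions of some agents, and lowering the reactivity of one agent.

### A. Persistence of Disagreement under Anchoring

Suppose a nonempty proper set of agents is held at a common opinion, and the schedule is uniform on the remaining *free* agents. Lyapunov exponents now refer to the free opinions.

**Theorem 5.** *Let $\gamma=2+\epsilon$ with $\epsilon$ small, and let $v_0$ be admissible.*

*(a) For every $W$ and every such anchor set, almost surely $\mathcal D(v_t)\ge p^2/4$ for all large $t$.*

*(b) On the uniformly weighted complete graph with $n\ge3$ free agents, almost surely exactly $\lfloor(n-1)/6\rfloor$ exponents are positive. In particular, one anchor leaves the number of positive exponents unchanged.*

*Proof:* See Appendix C. ∎

**Remark 2.** The single-anchor result of [1] concerns simultaneous updates, and its proof assumes that all uncontrolled agents share one opinion. Asynchronous updates do not preserve that subspace.

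### B. Consensus via a Single Moderate Agent

An anchored agent removes no energy, because it never moves. An agent with reactivity below $2$ removes energy whenever it moves, and the reflections performed by the others eventually expose every direction to it.

**Theorem 6.** *Take any $W$ as in Section II, including the uniform ring. Give agent $1$ a reactivity $\gamma_1\in(0,2)$ and all other agents reactivity $2+\epsilon$. There is $\epsilon_1(W,\gamma_1)>0$ such that, if $0<\epsilon<\epsilon_1$ and $v_0$ is admissible, then almost surely $v_t$ converges exponentially fast to a multiple of $\mathbf 1$.*

*Proof:* Lemma 2 remains valid, as noted in Appendix A. Write $v=\rho u$ with $|u|=1$ and $0\le\rho\le(7a)^{-1/2}$. For each finite schedule, the ratio of final to initial energy extends to a polynomial in $(u,\rho,\epsilon)$. At $\epsilon=0$ this ratio is at most $1$, and extending the schedule cannot increase it.

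We claim that, at $\epsilon=0$, each $(u,\rho)$ has a schedule with ratio less than $1$. For $\rho>0$, update any agent with nonzero deviation. For $\rho=0$, the updates are the linear maps $R_2,\dots,R_N$ and $I-\gamma_1e_1\otimes e_1$. The last one shortens every vector not orthogonal to $e_1$. If the claim failed, the orbit of $u$ under the group generated by $R_2,\dots,R_N$ would span a nonzero subspace of $e_1^\perp$. That subspace would be invariant under every $R_i$, contradicting the irreducibility shown in the proof of Lemma 3.

By compactness, there are $T$ and $q<1$ such that the expected ratio over $T$ steps is less than $q$ for all $(u,\rho)$. This persists for small $\epsilon$, so $\mathbb E\,\mathcal D(v_{jT})\le q^j\mathcal D(v_0)$. By Borel–Cantelli, $\mathcal D(v_t)$ decays exponentially almost surely. Each update moves an opinion by $O(\mathcal D^{1/2})$, so the opinions converge exponentially to a common value. ∎

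## VI. Conclusion

Just above its consensus threshold, M-NOD without a common clock produces free-field fluctuations on every network of Section II except the uniform ring. The topology determines their covariance and the size of the Lyapunov exponents. The number of positive exponents depends only on the number of agents. In this regime, one moderate agent restores consensus, while anchors do not.

These results concern starts with $a\mathcal D\le1/8$ and a network-dependent interval of reactivities whose length we have not estimated. Bounds on that interval uniform in $N$, nonsymmetric weights, and uniqueness of the non-consensus stationary law remain open.

## VII. Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The deviations $y_i$, $i\in\mathcal S$, determine $\Pi_{\mathcal S}v$ linearly. It thus suffices to bound them by a constant times $\eta$. We induct on $|\mathcal S|$, the empty case being trivial.

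Fix a state $v$ of the run. Among the sub-runs that contain this state and omit some agent of $\mathcal S$, choose a maximal one, allowing length zero. It is not the whole run, so some update is adjacent to it. By maximality, the agent $j$ of that update is the only one omitted.

By induction, all states of the sub-run have projection at most $c\eta$ under $\Pi_{\mathcal S\setminus\{j\}}$. They share the same orthogonal component, so they lie within $2c\eta$ of one another. At one endpoint, $|y_j|\le\eta$. Hence $|y_i(v)|\le(2c+1)\eta$ for every $i\in\mathcal S$. ∎

*Lemma 2.* Consider runs in which every acting deviation satisfies $ay^2\le1/7$. We use three properties of a single update:

1. It satisfies $|f(y)|\le2|y|$.
2. Its energy gain is at most some $g_\epsilon\ge0$, with $g_\epsilon\to0$ as $\epsilon\to0$.
3. For fixed $\eta>0$ and sufficiently small $\epsilon$, it loses at least $c(\eta)>0$ if $|y|\ge\eta$.

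The last two hold because $|f(y)|<|y|$ for $y\neq0$ at $\epsilon=0$. All three also hold for the moderate agent of Theorem 6.

Let $\omega_k(\epsilon)$ be the supremum of the energy gain over such runs with at most $k$ distinct agents. We show by induction that $\omega_k(\epsilon)\to0$ as $\epsilon\to0$. Clearly $\omega_0=0$.

Take a run with agent set $\mathcal S$ of size $k$. Replacing each state by its projection $\Pi_{\mathcal S}v$ changes neither the acting deviations nor the gains. Fix $\delta>0$. If the final energy is at most $\delta$, so is the gain. Otherwise, discard the initial part through the last update that starts from energy at most $\delta$, if there is one. The discarded part gains at most $\delta+g_\epsilon$, and all remaining states have energy above $\delta$.

Cut the remainder into blocks, ending each block as soon as all agents of $\mathcal S$ have acted in it. The incomplete final piece gains at most $\omega_{k-1}$. By Lemma 1, each complete block contains an update with $|y|\ge\eta:=\sqrt\delta/(2c_*)$. Removing this update and the last update of the block leaves at most two runs, each with at most $k-1$ agents. So the block gains at most
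$$
2\omega_{k-1}+g_\epsilon-c(\eta),
$$
which is negative for sufficiently small $\epsilon$. Thus $\omega_k\le\delta+g_\epsilon+\omega_{k-1}$ for such $\epsilon$. Since $\delta$ is arbitrary, the induction is complete.

Choose $\epsilon_0$ so that $a\omega_N(\epsilon)\le\frac17-\frac18$ for $\epsilon<\epsilon_0$. Because $y_i^2\le\mathcal D$, induction on $t$ proves the lemma. Rescaling $v$ shows that $\epsilon_0$ does not depend on $a$. ∎

### B. Proof of Corollary 1

Take $k=1$ in (12). Since $L_1>0$, we have $J\ge b+(P-1)\psi$ for some $b>0$ and some bounded $\psi$. Hence there is $T$ such that $\mathbb E(\ell_T-\ell_0)\ge2$, for every starting point in $\mathcal T$ and every tangent direction.

By (2), each update is bi-Lipschitz on the ball $\{a\mathcal D\le1/7\}$. So the two trajectories never meet, and $\log\mathcal D(v_t-\tilde v_t)$ has bounded increments.

There are finitely many schedules of length $T$. By uniform differentiability, there is $\delta>0$ with the following property. If both states lie in $\mathcal T$ and $\mathcal D(v_t-\tilde v_t)\le\delta$, then the $T$-step increment of $\log\mathcal D(v_t-\tilde v_t)$ has conditional mean at least $1$.

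Both trajectories enter $\mathcal T$ almost surely. On the event that $\mathcal D(v_t-\tilde v_t)\le\delta$ from some time on, the martingale strong law forces its logarithm to tend to $+\infty$. That event therefore has probability zero. ∎

### C. Proof of Theorem 5

The state lies in the span of the vectors $e_i$ of the free agents, and these vectors are linearly independent. Replace $\mathbb H$ by this span, so that $m=n$ is the number of free agents. The proof of Theorem 1 applies unchanged and gives (a).

For (b), the reflections of the free agents act irreducibly, and $1/(N-1)$ is not in the list (4). They therefore generate a dense subgroup of $\mathrm O(n)$, as in Lemma 3. The proofs of Lemmas 4 and 5, of (9), and of Theorem 3 use only this density, the form (3), and $n\ge3$. So Theorem 3 holds here.

Since the $e_i$ form a basis, $\mathsf C=\sum_ie_i\otimes e_i$ satisfies $\langle e_i,\mathsf C^{-1}e_i\rangle=1=n/m$. Thus (14) holds with $K=\operatorname{tr}\mathsf C^{-1}$. The eigenvalues of $\mathsf C$ are those of the Gram matrix: $N/(N-1)$ with multiplicity $n-1$, and $(N-n)/(N-1)$ once. Hence $K\le2n-1$ and $S_2\le3/2$.

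Since $S_4\ge1$, for $n\ge7$ we get $\vartheta\le18(n+6)/(n+2)^2<3$. The sign count in the proof of Theorem 4 now gives (b). ∎

## References

[1] R. Kumar and N. Yao, "Analysis and consensus control of emergent dynamic polarization in minimally-nonlinear opinion dynamics," arXiv:2608.09724, 2026.

[2] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, 2013.

[3] B. A. Huberman and N. S. Glance, "Evolutionary games and computer simulations," *Proc. Natl. Acad. Sci. USA*, vol. 90, 1993.

[4] A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. Appl.*, vol. 14, 1954.

[5] M. Creutz, "Overrelaxation and Monte Carlo simulation," *Phys. Rev. D*, vol. 36, 1987.

[6] S. Steinerberger, "Surrounding the solution of a linear system of equations from all sides," arXiv:2009.01757.

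[7] D. Chemnitz and M. Engel, "Characterizing dynamical stability of stochastic gradient descent in overparameterized learning," arXiv:2407.20209.

[8] D. Dolgopyat and R. Krikorian, "On simultaneous linearization of diffeomorphisms of the sphere," *Duke Math. J.*, vol. 136, 2007.

[9] O. Raimond, "Flots browniens isotropes sur la sphère," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 35, 1999.

[10] C. Sadel and H. Schulz-Baldes, "Random Lie group actions on compact manifolds: A perturbative analysis," arXiv:0802.2909.

[11] J. DeWitt and D. Dolgopyat, "Conservative coexpanding on average diffeomorphisms," arXiv:2503.06855.

[12] A. Blumenthal, J. Xue, and Y. Yang, "Lyapunov exponents for random perturbations of coupled standard maps," arXiv:2004.10626.

[13] J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, "A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations," *Invent. Math.*, vol. 227, 2022.

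[14] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[15] M. L. Eaton and M. D. Perlman, "Generating O(n) with reflections," *Pacific J. Math.*, vol. 73, 1977.

[16] J. E. Humphreys, *Reflection Groups and Coxeter Groups*. Cambridge Univ. Press, 1990.

[17] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory*. MIT Press, 1984.
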